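# Sharp approximation exponents for compositional functions with low-dimensional components: a flow formula and its failure under smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the rate of Nagler and Langer (2026) for compositions of Hölder functions on sets of low Minkowski dimension can be improved. We fix the sparsity pattern, integer dimension bounds $d_v$ and smoothness indices $s_v\ge1$, and take the worst case over input sets. Their exponent is $\max_v d_v/s_v$. We show that the optimal exponent for ReLU approximation, defined as an upper limit, is $\max_v\kappa_v/s_v$, where $\kappa_v$ is the largest dimension that can reach component $v$. The same number governs minimax regression.

If the hidden components are Lipschitz, $\kappa_v$ is the value of a fractional flow problem. For smoother components, this value is only an upper bound. A Sard-type covering inequality gives $\kappa_v$ exactly for components that read smooth univariate features of the input, and the known exponent can then be too large by an arbitrary factor. Whether the known exponent is optimal can be decided in polynomial time when all components have smoothness $1$. For every fixed common smoothness $s>1$, this question is NP-hard with three levels and undecidable with six.

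## 1 Introduction

Two assumptions are commonly used to explain why deep networks escape the curse of dimensionality. The target may be a composition of functions of few variables (Schmidt-Hieber, 2020; Kohler and Langer, 2021), or the data may lie on a set of low dimension (Nakada and Imaizumi, 2020). Nagler and Langer (2026) combine the two. In their model, component $v$ reads a subset of the previous level, has smoothness $s_v$, and receives inputs from a set of Minkowski dimension at most $d_v$. They reach accuracy $\varepsilon$ with width $N$ and depth $L$ such that, up to a logarithmic factor,
$$N^2L^2\asymp\varepsilon^{-\gamma_0},\qquad \gamma_0=\max_v d_v/s_v .$$

For a single Hölder function on a cube, the exponent is known to be optimal, and Nagler (2026) has settled the logarithmic factors as well. For compositions without dimension constraints, Schmidt-Hieber (2020) proves a matching statistical lower bound when no component has more arguments than an earlier level has coordinates. Nagler and Langer give no lower bound for their combined model.

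The combination creates a new difficulty. Different components read overlapping sets of hidden variables, so a dimension bound at one component restricts the inputs of the others. Restrictions of this kind are governed by entropy inequalities (Shen, 2022; Fraser, 2026), as are the sizes of database joins (Atserias et al., 2013; Gogacz and Toruńczyk, 2017). Here the hidden variables must also be smooth functions of one another, and this changes the answer.

Our contributions are the following.

- **The optimal exponent.** For a fixed sparsity pattern and $s_v\ge1$, the worst-case exponent is $\gamma=\max_v\kappa_v/s_v$ (Theorem 3.1). A single function on a single set attains it, even against networks with unbounded weights. The minimax regression exponent is $2/(2+\gamma)$ (Theorem 5.1).
- **A flow formula.** The number $\kappa_v$ is at most the value of a linear program, with equality if the components on earlier levels are Lipschitz (Theorem 3.2).
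- **The effect of smoothness.** A covering inequality (Proposition 4.1) determines $\kappa_v$ on the second level when the first level is smooth and univariate (Theorem 4.2). In one family, $\gamma=(s+k-1)/s^2$ while $\gamma_0=k/s$.
- **A threshold at $s=1$.** For a common smoothness $s$, the question whether $\gamma=\gamma_0$ is solvable in polynomial time if $s=1$. For each $s>1$ it is undecidable, already with six levels (Theorem 4.5).

## 2 Preliminaries

**Definition 2.1 (Network size).** For a function $f$ on a set $\mathcal M$, let $\operatorname{size}(f,\mathcal M,\varepsilon)$ be the least value of $N^2L^2$ such that a fully connected ReLU network $\phi$ with width at most $N$, depth $L$ and arbitrary real parameters satisfies $\sup_{\mathcal M}|f-\phi|\le\varepsilon$.

**Definition 2.2 (Hölder norm and dimension).** Let $s\ge1$ and $a=\lceil s\rceil-1$. The norm $\|g\|_s$ is the maximum of the sup-norms of the partial derivatives of order at most $a$ and the $(s-a)$-Hölder constants of those of order $a$. Thus $s=1$ means Lipschitz. We write $\mathcal N(\rho,E)$ for the least number of closed sup-norm balls of radius $\rho$ covering $E$, and set
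$$\dim_M E=\limsup_{\rho\to0}\frac{\log\mathcal N(\rho,E)}{\log(1/\rho)}.$$

**Definition 2.3 (Structures and realizations).** A *structure* of level $\ell$ consists of disjoint finite sets of nodes $V_0,\dots,V_\ell$ with $V_\ell=\{o\}$. Each $v\in V_i$, $i\ge1$, has a nonempty set $S_v\subseteq V_{i-1}$ of nodes that it *reads*, an integer $d_v\ge1$, and a real number $s_v\ge1$. Every node other than $o$ is read by some node.

A *realization* with constant $C\ge1$ consists of a nonempty compact set $\mathcal M\subseteq[-1,1]^{V_0}$ and components $g_v\colon[-1,1]^{S_v}\to[-1,1]$. Let $X_a$, $a\in V_0$, be the coordinate functions, and put
$$X_v=g_v(X_{S_v}),\qquad \mathcal M_v=X_{S_v}(\mathcal M),\qquad f=X_o .$$
We require the following for every $v\notin V_0$.

- (S) $\|g_v\|_{s_v}\le C$.
- (M) $\mathcal N(\rho,\mathcal M_v)\le C\rho^{-d_v}$ for all $\rho\in(0,1]$.

This is the model of Nagler and Langer (2026) with the sets $S_v$ held fixed. Condition (M) is the uniform form of their condition $\dim_M\mathcal M_v\le d_v$. Theorem 3.1(iii) shows that the nonuniform form leads to the same exponent.

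**Definition 2.4 (Attainable dimension).** For $v\notin V_0$, let
$$\kappa_v=\limsup_{r\to0}\ \sup\frac{\log\mathcal N(r,\mathcal M_v)}{\log(1/r)},\qquad \gamma=\max_v\frac{\kappa_v}{s_v},$$
where the supremum is over all realizations with constant $C$.

These numbers do not depend on $C$ (Lemma B.2). We have $1\le\kappa_v\le d_v$, where the first inequality follows by passing an interval along a path.

**Notations.** We write $V=\bigcup_iV_i$ and $X_A=(X_u)_{u\in A}$. For a vector $w$ indexed by nodes, $w(A)=\sum_{u\in A}w_u$. Logarithms have base $2$. Constants in $\lesssim$ may depend on the structure and on $C$.

## 3 The optimal exponent and a flow formula

### 3.1 Main results

**Theorem 3.1.** *Fix a structure and $C\ge1$.*

(i) *Let $\eta>0$. For every realization and $\varepsilon\in(0,1)$, there is a network with width and depth $\lesssim\varepsilon^{-(\gamma+\eta)/4}$, parameters bounded by a polynomial in $1/\varepsilon$, and error $\lesssim\varepsilon$ on $\mathcal M$. The constants depend only on the structure, $C$ and $\eta$.*

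(ii) *There is a realization with*
$$\limsup_{\varepsilon\to0}\frac{\log\operatorname{size}(f,\mathcal M,\varepsilon)}{\log(1/\varepsilon)}=\gamma .$$

(iii) *If (M) is replaced by $\dim_M\mathcal M_u\le d_u$ for all $u$, then $\dim_M\mathcal M_v\le\kappa_v$ for all $v$. Part (i) then holds with constants that may depend on the realization.*

The main task is therefore to compute $\kappa_v$. For $v\in V_i$, a *path to $v$* is a sequence $\pi=(u_0,\dots,u_{i-1})$ with $u_j\in V_j$, $u_{j-1}\in S_{u_j}$ and $u_{i-1}\in S_v$. Let $\tau_v$ be the maximum of $\sum_\pi w_\pi$ over weights $w_\pi\ge0$ such that
$$\sum_{\pi\ni u}w_\pi\le1\quad(u\in V),\qquad \sum_{\pi:\ \pi\cap S_u\ne\emptyset}w_\pi\le d_u\quad(u\in V\setminus V_0).\tag{1}$$

**Theorem 3.2 (Flow formula).** *For $v\in V_i$ we have $\kappa_v\le\tau_v$. Equality holds if $s_u=1$ for all $u\in V_1\cup\dots\cup V_{i-1}$. It also holds, for arbitrary smoothness, if some optimal solution of (1) is supported on node-disjoint paths.*

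A path meets each level at most once. Hence (1) can be written with one variable per edge, and $\tau_v$ is a rational number computable in polynomial time. If all components except possibly the last are Lipschitz, then $\gamma=\max_v\tau_v/s_v$.

For example, suppose that $v$ reads three inputs, $d_v\ge2$, and each pair of these inputs is read by a component with $d_u=1$. If there are no other first-level components, then $\kappa_v=3/2$. This is the Loomis–Whitney exponent.

### 3.2 Optimality of the known rate

Theorem 3.2 gives a sufficient condition for $\gamma=\gamma_0$ at any smoothness. It is enough that a node $v$ maximizing $d_v/s_v$ has $d_v$ disjoint paths to it, of which at most $d_u$ meet $S_u$ for every $u$.

If the sets $S_u$ are left free, as in the definition of Nagler and Langer, the worst pattern consists of disjoint paths. Then $\kappa_v=\min\{d_v,|V_0|,\dots,|V_{i-1}|\}$, in line with the condition of Schmidt-Hieber (2020). All other phenomena in this paper concern a prescribed pattern, as one has in a convolutional model. Table 1 summarizes them.

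| Reference | Assumption | Dimension at $v$ | Deciding $\gamma=\gamma_0$ |
|---|---|---|---|
| Nagler and Langer (2026) | $s_u\ge1$ | at most $d_v$ | |
| Theorem 3.2 | $s_u\ge1$ | at most $\tau_v$ | |
| Theorem 3.2 | $s_u=1$ | exactly $\tau_v$ | polynomial time |
| Theorem 4.2, Corollary 4.4 | $s_u=s>1$, univariate first level | formula (3) for $v\in V_2$ | NP-hard for $\ell=3$ |
| Theorem 4.5 | $s_u=s>1$ | | undecidable for $\ell=6$ |

*Table 1: Bounds on the dimension that reaches a component, for a fixed sparsity pattern.*

### 3.3 Outline and main tools for the proof of Theorem 3.2

A *polymatroid* is a monotone submodular set function $h$ with $h(\emptyset)=0$. We write $h(A\mid B)=h(A\cup B)-h(B)$, and say that $B$ *determines* $A$ if this vanishes. A set function is *almost entropic* if it is a limit of joint entropy functions of finitely valued random variables. Such functions are polymatroids and form a closed convex cone (Yeung, 2008).

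The upper bounds on $\kappa_v$ come from the following lemma. Its last part is used in Section 4.

**Lemma 3.3 (Dimension profile).** *For every $v\notin V_0$ there is an almost entropic function $h$ on the subsets of $V$ with the following properties.*

(a) *$h(S_v)=\kappa_v$, and $h(u)\le1$ for all $u\in V$.*

(b) *$h(S_u)\le d_u$ and $h(u\mid S_u)=0$ for all $u\notin V_0$.*

(c) *Let $U$ be a nonempty set of nodes, each reached from the same input by a chain of univariate components of smoothness $s>1$. Then, for every $Z\subseteq V$,*
$$s\,h(U\mid Z)\le1+(s-1)\max_{u\in U}h(u\mid Z).\tag{2}$$

Starting at $S_v$, we turn $h$ into a flow one level at a time. Each step is a fractional version of the transversal theorem of Rado (1942), and the result is akin to the polymatroidal flows of Lawler and Martel (1982). For the lower bound, each path carries its own digits of a Cantor set. Lipschitz components can separate and merge these digits freely.

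## 4 Compositional models with smooth components

### 4.1 A covering inequality

A smooth function cannot keep the last digits of a number while discarding the first ones. The next result makes this quantitative. Its proof uses local Taylor polynomials in the manner of Yomdin (1983).

**Proposition 4.1.** *Let $s>1$, and let $G=(g_1,\dots,g_m)\colon[-1,1]\to\mathbb R^m$ satisfy $\|g_j\|_s\le C$ for all $j$. For every nonempty $E\subseteq[-1,1]$ and $r\in(0,1]$,*
$$\mathcal N(r,G(E))\lesssim r^{-1/s}\Big(\max_j\mathcal N(r,g_j(E))\Big)^{1-1/s},$$
*with a constant depending only on $s,m,C$.*

*Proof.* Let $n$ denote the maximum. If $nr\ge1$, the claim follows because $G$ is Lipschitz. Otherwise put $\rho=(nr)^{1/s}$, and cut $[-1,1]$ into $\lesssim1/\rho$ intervals of length at most $\rho$.

On each interval, Taylor's theorem gives polynomials $p_j$ of degree less than $s$ with $|g_j'-p_j|\le B:=C\rho^{s-1}$. Cut the interval further at the zeros of those polynomials $p_j\pm p_k$ and $p_j\pm2B$ that do not vanish identically. This produces a bounded number of pieces $I$, each of one of two types.

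1. All $|p_j|\le2B$ on $I$. Then $G(I)$ is a curve of length $\lesssim\rho^s=nr$.
2. For some $j$, we have $|p_j|\ge2B$ and $|p_j|\ge|p_k|$ on $I$ for all $k$. Then $g_j'$ has constant sign and $|g_k'|\le3|g_j'|$. Hence $\|G(x)-G(y)\|_\infty\le3|g_j(x)-g_j(y)|$ on $I$.

In both cases $\mathcal N(r,G(E\cap I))\lesssim n$. The total is $\lesssim n/\rho=r^{-1/s}n^{1-1/s}$. ∎

### 4.2 An exact formula

For an input $a\in V_0$, let $U_a$ be the set of nodes that read $a$.

**Theorem 4.2 (Splitting formula).** *Suppose that all first-level components are univariate and have smoothness $s\ge1$. For $v\in V_2$, the number $\kappa_v$ is the maximum of $w(S_v)$ over $w\in[0,\infty)^{V_1}$ subject to*
$$w(S_u)\le d_u\quad(u\in V_2),\qquad s\,w(U_a)-(s-1)\max_{u\in U_a}w_u\le1\quad(a\in V_0).\tag{3}$$

Each input has a budget of one. It can send dimension to one feature at unit cost, and to all its other features at cost $s$. For $s>1$, the feasible set need not be convex.

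**Example 4.3.** Take $k\ge2$ inputs, each read by $k$ univariate features. For every choice of one feature per input, add a second-level node that reads these features and has dimension bound $1$. Add a second-level node $v$ that reads all features and has $d_v=k$. The output reads the whole second level. All remaining dimension bounds are $1$, and all components have smoothness $s$.

The constraints give $\sum_a\max_{u\in U_a}w_u\le1$. Summing the second part of (3) over $a$ yields $w(S_v)\le1+(k-1)/s$. Equality holds when each input uses the weights $(1/k,1/(ks),\dots,1/(ks))$. Therefore
$$\kappa_v=1+\frac{k-1}{s},\qquad \gamma=\frac{s+k-1}{s^2},\qquad \gamma_0=\frac ks .$$
The flow value is $\tau_v=k$, so the entire gain is due to the smoothness of the features. For $s=k$, we have $\gamma_0/\gamma>k/2$.

**Corollary 4.4.** *Fix $s>1$. Deciding whether $\gamma=\gamma_0$ is NP-hard for structures of level $3$ with common smoothness $s$.*

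*Proof.* Given a graph with $D\ge2$ vertices, take one input per vertex and three univariate features per input, one for each colour. For each edge and colour, add a node that reads the two corresponding features. Add a node $v$ that reads all features and has $d_v=D$, and an output that reads the second level. All other dimension bounds are $1$.

By (3), $w(U_a)\le1$, with equality only if one feature has weight $1$. Hence $\kappa_v=D$ exactly when the graph is $3$-colourable. ∎

### 4.3 No algorithm decides optimality

**Theorem 4.5.** *Fix any real number $s>1$. No algorithm decides, given the sets $S_v$ and integers $d_v$ of a structure of level $6$ with all $s_v=s$, whether $\gamma=\gamma_0$.*

**Proof sketch.** Yashfe (2025) proved that it is undecidable whether an integer-valued set function $\varphi$ is almost entropic. We build a structure in which one node attains its dimension bound exactly when $\varphi$ is almost entropic. Encoding entropy functions by communication problems goes back to Chan and Grant (2008), and Li (2023) proved undecidability for network coding.

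The obstacle is that our model imposes only upper bounds and cannot demand that a particular message be decoded. By Theorem 3.2, plain routing is always optimal when $s=1$. Smoothness supplies the missing demand. By (2), if two smooth functions of one input jointly have dimension $1$, then one of them has dimension $1$ alone. We use this to force a complete copy of each input to travel alongside the computation. An upper bound on the joint dimension of this copy and a decoder's output then forces the decoder to recover the right message.

In the converse direction, the computation uses so few digits that arbitrary lookup tables are $s$-smooth. Appendix A.5 gives the full proof.

## 5 Application to nonparametric regression

We observe $n$ independent copies of $(\mathbf X,Y)$, where $Y=f(\mathbf X)+\xi$ and $\xi$ is standard normal and independent of $\mathbf X$. For a fixed structure and $C\ge1$, let
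$$R_n=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f\|^2_{L^2(P_{\mathbf X})}.$$
The supremum is over all realizations and all distributions $P_{\mathbf X}$ on $\mathcal M$.

**Theorem 5.1.** *We have*
$$\limsup_{n\to\infty}\frac{\log R_n}{\log n}=-\frac{2}{2+\gamma}.$$
*For every $\eta>0$, least squares over a suitable class of ReLU networks, clipped to $[-1,1]$, has risk $\lesssim n^{-2/(2+\gamma+\eta)}\log n$.*

*Proof.* Use the networks of Theorem 3.1(i) with $\varepsilon=n^{-1/(2+\gamma+\eta)}$. By Lemma C.3, the risk is $\lesssim\varepsilon^2+\varepsilon^{-\gamma-\eta}(\log n)/n$. This gives the upper bound.

For the lower bound, let $v$ attain $\gamma$, and take the family $(f_\sigma)$ of Lemma A.1. Let $\mathbf X$ be uniform on its $m$ points, and put $n=\lfloor m/\delta^2\rfloor$. Changing one entry of $\sigma$ changes $f_\sigma$ by $\delta^2/m$ in squared $L^2$-norm. The Kullback–Leibler divergence between the two samples is $n\delta^2/(2m)\le1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives
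$$R_n\gtrsim\delta^2\asymp n^{-2s_v/(2s_v+\kappa_v-\eta)}$$
for infinitely many $n$. Let $\eta\to0$. ∎

In Example 4.3, the minimax exponent is $2s^2/(2s^2+s+k-1)$ instead of $2s/(2s+k)$. Corollary 4.4 and Theorem 4.5 apply equally to the question whether the minimax exponent is $2/(2+\gamma_0)$.

## 6 Discussion

The hardest component determines the rate once its dimension bound is replaced by the dimension that can reach it. For Lipschitz hidden components, a linear program gives this replacement. For smoother components, the rate can depend on the smoothness of features that are themselves easy to approximate, and no algorithm can recognize all cases in which an improvement is possible.

Our results concern exponents and leave subpolynomial factors open. The lower bounds choose the input set, so they do not cover a prescribed domain such as a cube. We do not know the analogue of (3) for multivariate features. Theorem 4.5 also leaves open whether $\gamma$ can be approximated to any given accuracy.

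## Appendix A Proofs of the main results

We use two elementary facts throughout.

*Grids.* For $w\in[0,1]$ and $r\in(0,1]$, let $\Gamma_r(w)=r\{0,\dots,\lfloor r^{-w}\rfloor-1\}$. Then
$$\mathcal N(\rho,\Gamma_r(w))\le2\rho^{-w}\qquad(0<\rho\le1).\tag{4}$$
For $\rho<r$, count the points. For $\rho\ge r$, use the bound $1+r^{1-w}/\rho$.

*Greedy vectors* (Edmonds, 1970). Order a set $A$, and let $w_u=h(u\mid\text{predecessors of }u)$ for a polymatroid $h$. Then $w\ge0$ and $w(B)\le h(B)$ for all $B\subseteq A$, with equality on initial segments. Taking the $j$ largest entries shows that
$$\text{some }j\text{-element set }B\subseteq A\text{ has }h(B)\ge j\,h(A)/|A|.\tag{5}$$

### A.1 Proof of Theorem 3.1

**Part (i).** By the definition of $\kappa_v$, we have $\mathcal N(r,\mathcal M_v)\lesssim r^{-\kappa_v-\eta}$ uniformly over realizations. We proceed by induction over levels.

Suppose that the previous level is computed with error at most $K\varepsilon$, with values in $[-1,1]$. Since $\varepsilon\le\varepsilon^{1/s_v}$, the $K\varepsilon$-neighbourhood of $\mathcal M_v$ has covering number $\lesssim\varepsilon^{-\gamma-\eta}$ at scale $\varepsilon^{1/s_v}$. Apply Lemma C.1 on this neighbourhood with $d=s_v(\gamma+\eta)$, and clip the output to $[-1,1]$. As $g_v$ is Lipschitz, $X_v$ is computed with error $\lesssim\varepsilon$. Composing the finitely many subnetworks proves the claim.

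**Part (ii).** We start with a family of hard functions.

**Lemma A.1.** *Let $v\notin V_0$ and $\eta\in(0,1)$. For arbitrarily small $r$, there are $m=\lceil r^{-\kappa_v+\eta}\rceil$ points $\mathbf x_1,\dots,\mathbf x_m$ and a number $\delta\asymp r^{s_v}$ with the following property. For every $\sigma\in\{0,1\}^m$, some realization with constant $1$ and $\mathcal M=\{\mathbf x_1,\dots,\mathbf x_m\}$ satisfies $f_\sigma(\mathbf x_j)=\delta\sigma_j$ for all $j$.*

*Proof.* By the definition of $\kappa_v$, some realization with constant $1$ has $m$ points whose images in $\mathcal M_v$ are $r$-separated. Restrict $\mathcal M$ to these points, and keep the components on levels before $v$.

By Lemma B.1, we can let $g_v$ take the values $\delta\sigma_j$, where $\delta$ is a small constant times $r^{s_v}$. Pass this value to the output by coordinate projections along one path, and set all remaining components to zero. On levels after $v$, each set $\mathcal M_u$ has at most two points, at distance at most $1$. Hence (M) holds. ∎

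Let $v$ attain $\gamma$, and put $W=m^{1-\eta}$. There are at most $W$ pairs $(N,L)$ with $N^2L^2\le W$. For each pair, the sets $\{\phi>\delta/2\}$ have VC dimension $O(W\log W)=o(m)$ by Lemma C.2. By Sauer's lemma, all these networks together produce $2^{o(m)}$ patterns on the $m$ points. Hence some $\sigma$ has $\operatorname{size}(f_\sigma,\mathcal M,\delta/3)>W$.

For every $n$, we can therefore find arbitrarily small $\varepsilon_n$ and a realization $(f_n,\mathcal M_n)$ with size at least $\varepsilon_n^{-\gamma+1/n}$ at accuracy $\varepsilon_n$. Let $\beta_n$ be the output scaling factors in Lemma B.2(ii), and choose $\varepsilon_n\le\beta_n^n$. Affine changes of input and output do not affect width or depth. The realization given by that lemma thus satisfies
$$\operatorname{size}(f,\mathcal M,\varepsilon_n^{1+1/n})\ge\operatorname{size}(f,\mathcal M,\beta_n\varepsilon_n)\ge\varepsilon_n^{-\gamma+1/n}.$$
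The upper limit is at least $\gamma$, and part (i) shows that it is at most $\gamma$.

**Part (iii).** Fix $\eta>0$ and put $p=1+\max_u|S_u|$. For small $r$, choose $E\subseteq\mathcal M$ that maps bijectively onto a maximal $r$-separated subset of $\mathcal M_v$. Then $\mathcal N(r,\mathcal M_v)\le|E|\le r^{-p}$.

Restrict to $E$, and apply the rescaling of Lemma B.2 with $\lambda=r^{2p\eta}$. The rescaled components have norm at most $1$ for small $r$. For $u\in V_j$, the rescaled set $\mathcal M_u$ has covering number at scale $\rho$ at most

- $1$, if $\rho\ge\lambda_{j-1}$;
- $|E|\le\rho^{-1}$, if $\rho<r^p$;
- $C_\eta(\lambda_{j-1}/\rho)^{d_u+\eta}\le C_\eta\lambda r^{-p\eta}\rho^{-d_u}\le\rho^{-d_u}$ otherwise, for small $r$.

We obtain a realization with constant $1$ in which $\mathcal M_v$ has $|E|$ points separated by $r^{1+2p\eta\nu^\ell}$, where $\nu$ is the constant of Lemma B.2. Consequently $\dim_M\mathcal M_v\le(\kappa_v+\eta)(1+2p\eta\nu^\ell)$. Let $\eta\to0$. The proof of (i) uses only the resulting covering bounds and (S). ∎

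### A.2 Proof of Lemma 3.3

Choose a sequence of scales $r\to0$ and realizations attaining $\kappa_v$. Let $Y_A=\lfloor X_A/r\rfloor$, coordinatewise. The number of values of $Y_A$ on any set is comparable to the $r$-covering number of its image under $X_A$.

Pick $E\subseteq\mathcal M$ with one point for each value of $Y_{S_v}$. For $\mathbf x\in E$, let $k_A(\mathbf x)$ be the integer part of the logarithm of the size of its $Y_A$-fibre in $E$. The vector $(k_A(\mathbf x))_{A\subseteq V}$ takes at most a power of $\log(1/r)$ values. It is therefore constant on a set $E'$ with $|E'|\ge r^{o(1)}|E|$. This is a simple form of the regularization of Alon et al. (2007).

Let $H$ denote entropy under the uniform distribution on $E'$. The variable $Y_A$ has at most $|E|2^{-k_A}$ values, each with probability at most $2^{k_A+1}/|E'|$. Hence
$$H(Y_A)=\log|E|-k_A+o(\log(1/r)).\tag{6}$$
Along a subsequence, $H(Y_A)/\log(1/r)$ converges for every $A$. The limit $h$ is almost entropic.

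Part (a) holds because $Y_{S_v}$ is injective on $E$ and each $Y_u$ has $O(1/r)$ values. Part (b) follows from (M) and the fact that, by the Lipschitz property, $Y_u$ has boundedly many values once $Y_{S_u}$ is given.

For (c), consider a fibre of $Y_Z$ in $E'$. On it, $Y_u$ takes at most
$$2^{k_Z+1-k_{Z\cup\{u\}}}=r^{-h(u\mid Z)-o(1)}$$
values, by (6). By the chain rule, the functions $X_u$, $u\in U$, are univariate functions of the common input with uniformly bounded $s$-norm. Proposition 4.1 then bounds the number of values of $Y_U$ on every fibre, and hence bounds $H(Y_U\mid Y_Z)$. Dividing by $\log(1/r)$ gives (2). ∎

### A.3 Proof of Theorem 3.2

**Upper bound.** Take $h$ from Lemma 3.3. Call a vector $w\ge0$ on $V_j$ *admissible* if $w(B)\le h(B)$ for all $B\subseteq V_j$. A greedy vector on $S_v$, extended by zero, is admissible on $V_{i-1}$ and has total mass $\kappa_v$.

Let $w$ be admissible on $V_j$, $j\ge1$. We claim that there are probability vectors $p_u$ on $S_u$ such that $\sum_uw_up_u$ is admissible on $V_{j-1}$. Suppose not. Then the compact convex set of all such sums is disjoint from
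$$\mathcal P=\{y\in\mathbb R^{V_{j-1}}:y(B)\le h(B)\text{ for all }B\}.$$
By separation, there is a vector $c$ with
$$\sum_uw_u\min_{a\in S_u}c_a>\sup_{y\in\mathcal P}c\cdot y .$$
Since $\mathcal P$ is closed under decreasing coordinates, $c\ge0$. Put $B_\theta=\{a:c_a>\theta\}$. The set $B_\theta$ determines $\{u:S_u\subseteq B_\theta\}$, so the left side equals
$$\int_0^\infty w(\{u:S_u\subseteq B_\theta\})\,d\theta\le\int_0^\infty h(B_\theta)\,d\theta .$$
The last integral is $c\cdot y$ for the greedy vector $y\in\mathcal P$ obtained by sorting $c$ in decreasing order. This contradiction proves the claim.

Apply the claim down to $V_0$, and put $w_\pi=w_{u_{i-1}}\prod_{j=1}^{i-1}p_{u_j}(u_{j-1})$. The total weight is $\kappa_v$. The weight of the paths meeting a subset $B$ of one level is at most $h(B)$. Thus (1) holds.

**Lower bound for Lipschitz components.** Take a rational optimal solution $w_\pi=a_\pi/k$ with integers $a_\pi$ and $k$. Let $t\ge2$ be an integer and $B=2t^k$. Give each path an arbitrary infinite sequence of symbols from an alphabet of size $t^{a_\pi}$.

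For each node $u$ on levels $0,\dots,i-1$, encode the tuple of $j$-th symbols of the paths through $u$ injectively as a digit $e_{uj}\in\{0,\dots,t^k-1\}$. This is possible by (1). Put $x_u=\sum_{j\ge1}e_{uj}B^{-j}$, and let $\mathcal M$ be the set of all resulting vectors $x_{V_0}$.

Let $A$ be a subset of one level. If two assignments of symbols to the paths meeting $A$ first differ at position $j$, then
$$B^{-j}/2\le\|x_A-x_A'\|_\infty\le B^{1-j}.\tag{7}$$
Every path through $u\notin V_0$ meets $S_u$. Hence $x_u$ is a $2B$-Lipschitz function of $x_{S_u}$. Extend this function to the cube with the same Lipschitz constant, and clip it. Set all components on levels $i,\dots,\ell$ to zero.

By (1) and (7), $\mathcal N(B^{-j},\mathcal M_u)\le t^{jkd_u}\le B^{jd_u}$. We therefore have a realization, with a constant depending on $t$. By (7), $\mathcal M_v$ contains $t^{jk\tau_v}$ points separated by $B^{-j}/2$. Thus $\kappa_v\ge\tau_v\,k\log t/\log B$, which tends to $\tau_v$ as $t\to\infty$.

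**Lower bound for disjoint paths.** Let the first nodes of the paths range independently over the grids $\Gamma_r(w_\pi)$. Use coordinate projections along the paths, and set all other inputs and components to zero. Condition (M) follows from (1) and (4). The set $\mathcal M_v$ has $\gtrsim r^{-\tau_v}$ points separated by $r$. ∎

### A.4 Proof of Theorem 4.2

For $s=1$, the statement is Theorem 3.2. Assume $s>1$.

**Upper bound.** Take $h$ from Lemma 3.3. Order $S_v$ block by block, with nonempty blocks $U_a\cap S_v$. If $Z$ is the union of the preceding blocks, begin the current block with a node that maximizes $h(u\mid Z)$. Let $w$ be the greedy vector, extended by zero.

Then $w(S_v)=\kappa_v$ and $w(S_u)\le h(S_u)\le d_u$. Moreover, $w(U_a)=h(U_a\cap S_v\mid Z)$, and the first entry of the block is $\max_uh(u\mid Z)$. Inequality (2) gives the second constraint in (3).

**Lower bound.** Let $w$ satisfy (3), and put $n_u=\lfloor r^{-w_u}\rfloor$. For an input $a$, let $u^*\in U_a$ have the largest weight, and put $c=w(U_a)-w_{u^*}$. The constraint reads $sc+w_{u^*}\le1$.

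Let the integers $\beta_u\in\{0,\dots,n_u-1\}$ vary freely. Encode $(\beta_u)_{u\in U_a\setminus\{u^*\}}$ as an integer $\xi\in\{0,\dots,1/\rho-1\}$, where $1/\rho=\prod_{u\in U_a\setminus\{u^*\}}n_u\le r^{-c}$. Set
$$X_a=\rho\Big(\xi+\frac{\beta_{u^*}}{2n_{u^*}}\Big),\qquad X_u=\frac{r\beta_u}{2}\quad(u\in U_a).$$
For every $u\in U_a$,
$$rn_u\le r^{1-w_{u^*}}\le r^{sc}\le\rho^s .$$
On each interval $[\xi\rho,(\xi+\frac12)\rho]$, the value $X_u$ is therefore given by an affine function of $X_a$ with values in $[0,\rho^s/2]$. Lemma B.1 provides components with norms bounded independently of $r$. Set all later components to zero.

Condition (M) follows from (4) and $w(S_u)\le d_u$. The set $\mathcal M_v$ has $\gtrsim r^{-w(S_v)}$ points separated by $r/2$. ∎

### A.5 Proof of Theorem 4.5

Let $\varphi$ be an integer-valued function on the subsets of $\{1,\dots,m\}$. Being a polymatroid is a decidable condition, and the cases $m=1$ and $\varphi=0$ are trivial. We may thus assume that $\varphi$ is a polymatroid, $m\ge2$, and $K=\varphi(\{1,\dots,m\})\ge1$. List the nonempty subsets as $I_1,\dots,I_J$, and put
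$$\nu=\lceil s\rceil+1,\qquad k=K\nu^3,\qquad \alpha=K/k<1,\qquad n=2Jk-JK .$$

**Step 1: The structure.** The inputs are $b_j,q_j$ for $j\le J$ and a *pool* $p_1,\dots,p_n$. A *copy* of a node is a node on the next level that reads only that node. Its component is unrestricted apart from (S).

We form successive copies $b_j^{(i)},q_j^{(i)}$ up to level $3$, and copies of the pool up to level $4$. Let $P$ be the set of pool copies on level $4$. The other main nodes are listed below.

| Level | Node | Reads |
|---|---|---|
| 1 | $x_j$ | $b_j$ |
| 2 | $y_1,\dots,y_m$ and $c_1,\dots,c_J$ | $x_1,\dots,x_J$ |
| 2 | $x_j'$ | $x_j$ |
| 3 | $z_j$ | $y_{I_j}$, $c_j$, and all $x_l'$ with $l\ne j$ |
| 4 | $z_j'$ | $z_j$ |
| 4 | $\mu_j$ | $b_j^{(3)},q_j^{(3)}$ |
| 5 | $v^*$ | $T=T'\cup P$, where $T'=\{\mu_j,z_j':j\le J\}$ |

We set $d_{v^*}=3J$. All other components introduced so far have $d_u=|S_u|\le2J$.

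Next we add *tests*, which are nodes with $d_u=1$. For each $j$, one test reads $\{b_j^{(3)},z_j\}$. To put a *cap* $a$ on a set $S$ on level $i$, we add one test for each set of $k-a$ pool nodes on level $i$. This test reads $S$ together with these pool nodes. We use the following caps:

- cap $K$ on each of $\{q_j\}$, $\{x_j\}$ and $\{z_j\}$;
- cap $\varphi(I_j)$ on $y_{I_j}$, and cap $K-\varphi(I_j)$ on $\{c_j\}$;
- cap $0$ on the empty set on level $4$.

Finally, each of the levels $2,\dots,5$ gets a *collector*, which reads the tests and the collector, if any, of the previous level. The output on level $6$ reads all of level $5$. These nodes have $d_u=1$.

The structure is computable from $\varphi$. We have $\gamma_0=3J/s$, and $\gamma=\gamma_0$ holds exactly when $\kappa_{v^*}=3J$. By Lemma C.4, it remains to show that this is equivalent to $\varphi$ being almost entropic.

**Step 2: If $\kappa_{v^*}=3J$, then $\varphi$ is almost entropic.** Take $h$ from Lemma 3.3, so that $h(T)=3J$. Let $\Xi=\{b_j,q_j:j\le J\}$. This set determines $T'$ and every capped set.

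*The caps hold.* By (5) and the tests for cap $0$, we have $h(P)\le n/k$. Hence $\theta:=(k/n)\,h(P\mid\Xi)\le1$.

Let $S$ have cap $a$. By (5) applied to $h(\cdot\mid\Xi)$, some set $P'\subseteq P$ of size $k-a$ satisfies $h(P'\mid\Xi)\ge(1-a/k)\theta$. The corresponding pool nodes on the level of $S$ determine $P'$. The test that reads them gives $1\ge h(S)+h(P'\mid\Xi)$, and so
$$h(S)\le a/k+(1-\theta).\tag{8}$$
Applying this to each $q_j$, and using $n/k=J(2-\alpha)$, we obtain
$$3J=h(T)\le h(\Xi)+h(P\mid\Xi)\le J(2+\alpha-\theta)+\frac{n\theta}{k}=3J-J(1-\alpha)(1-\theta).$$
Therefore $\theta=1$, and (8) becomes $h(S)\le a/k$. We also have
$$h(T')\ge3J-n/k=J(1+\alpha).\tag{9}$$

*The copies are complete.* Since $h(\mu_j)\le1$ and $h(z_j)\le\alpha$, inequality (9) forces $h(z_j)=\alpha$.

The nodes $b_j^{(3)},x_j,q_j$, $j\le J$, determine $T'$. We know that $h(q_j)\le\alpha$ and $h(b_j^{(3)},x_j)\le h(b_j)\le1$. Hence (9) forces $h(b_j^{(3)},x_j)=1$ for each $j$. Now (2), with $Z=\emptyset$, gives
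$$\max\{h(b_j^{(3)}),h(x_j)\}=1 .$$
As $h(x_j)\le\alpha<1$, it follows that $h(b_j^{(3)})=1$. This is the only step in this direction that uses $s>1$.

*The decoders are correct.* The test on $\{b_j^{(3)},z_j\}$ now shows that $b_j^{(3)}$ determines $z_j$. So does $b_j$, and thus $h(b_j\mid z_j)=1-\alpha$.

By (9), we have $h(b_1,\dots,b_J)\ge J$. Writing $b_{-j}=\{b_l:l\ne j\}$, we get
$$1=h(b_j\mid b_{-j})\le h(z_j\mid b_{-j})+h(b_j\mid z_j),$$
so $h(z_j\mid b_{-j})\ge\alpha$. The nodes $y_{I_j},c_j,b_{-j}$ determine $z_j$. Therefore
$$\alpha\le h(y_{I_j})+h(c_j)\le h(y_{I_j})+\alpha-\varphi(I_j)/k .$$
Together with the cap on $y_{I_j}$, this yields $\varphi(I)=k\,h(y_I)$ for every $I$. Hence $\varphi$ is almost entropic.

**Step 3: If $\varphi$ is almost entropic, then $\kappa_{v^*}=3J$.** Fix $\eta>0$ and a large integer $t$. Take $\Omega,Y_i,C_j$ from Lemma B.3, and identify $\Omega$ with $\{0,\dots,|\Omega|-1\}$. Put $\lambda_i=t^{-K\nu^i}$ and $r=\lambda_3=t^{-k}$. For $i=1,2,3$,
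$$t^K\lambda_i\le\lambda_{i-1}^{\nu-1}\le\lambda_{i-1}^s\le t^{-K}.\tag{10}$$

We denote the value of a node by its name. Let the variables
$$\xi_j\in\Omega,\qquad \beta_j\in\{0,\dots,t^{k-K}-1\},\qquad \chi_j\in\{0,\dots,t^K-1\},\qquad p_l\in\Gamma_r(1/k)$$
vary freely. Put $\omega=\xi_1+\dots+\xi_J \bmod|\Omega|$, and set
$$b_j=\lambda_0\xi_j+r\beta_j/2,\qquad q_j=\lambda_0\chi_j,\qquad \mu_j=(b_j+q_j)/2,$$
$$x_j=\lambda_1\xi_j,\qquad x_j'=\lambda_2\xi_j,\qquad y_i=\lambda_2Y_i(\omega),\qquad c_j=\lambda_2C_j(\omega),\qquad z_j=z_j'=r\xi_j .$$
The copies of $b_j$, $q_j$ and the pool use the identity. The tests, the collectors, $v^*$ and $o$ are zero.

*Smoothness.* Each value is a function of the nodes that are read. In particular, $(y_{I_j},c_j)$ identifies $\omega$, and subtracting the other $\xi_l$ gives $\xi_j$.

The function $x_j$ is constant on each interval $[\xi\lambda_0,(\xi+\frac12)\lambda_0]$, and these intervals contain the values of $b_j$. The components $y_i,c_j,x_j',z_j$ are lookup tables on grids of mesh $\lambda_1$ or $\lambda_2$. By (10) and Lemma B.1, all these components have norms bounded independently of $t$ and $\eta$.

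*Tests.* A set $S$ with cap $a$ takes at most $t^a$ values. Its covering number at scale $\rho$ is $\lesssim1/\rho$. This is clear for a single node and for the empty set. For $y_I$, there are at most $t^K$ values in a cube of side $t^{-K}$, by (10).

After adding $k-a\ge1$ pool coordinates, the covering number remains $\lesssim1/\rho$:

- For $\rho\ge tr$, one ball covers the pool coordinates.
- For $\rho=ur$ with $1\le u<t$, the count is $\lesssim t^a(t/u)^{k-a}\le t^k/u=1/\rho$.
- For $\rho<r$, there are at most $t^k\le1/\rho$ points.

Since $z_j$ is a $2$-Lipschitz function of $b_j$ on $\mathcal M$, the tests on $\{b_j^{(3)},z_j\}$ also satisfy (M).

*The node $v^*$.* We have $z_j'\in\Gamma_r(\alpha)$. By (4),
$$\mathcal N(\rho,\mathcal M_{v^*})\lesssim\rho^{-(J+J\alpha+n/k)}=\rho^{-3J}.$$
Condition (M) is automatic for all remaining nodes. We thus have a realization whose constant is independent of $t$ and $\eta$.

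All coordinates in $T$ are multiples of $r/4$. They identify all the free variables: $z_j'$ gives $\xi_j$, and $\mu_j$ then gives $\chi_j$ and $\beta_j$. Consequently, $\mathcal M_{v^*}$ contains
$$(|\Omega|\,t^k)^J\,t^n\ge t^{3Jk-J\eta}=r^{-3J+J\eta/k}$$
points separated by $r/4$. Letting $t\to\infty$ and then $\eta\to0$ gives $\kappa_{v^*}=3J$. ∎

## Appendix B Auxiliary results

### B.1 Smooth lookup tables

**Lemma B.1.** *Let $s\ge1$ and $\rho\in(0,1]$. Each of the following data can be interpolated by a function with values in $[-1,1]$ and $s$-norm bounded by a constant depending only on $s$ and the dimension:*

(i) *values in $[0,\rho^s]$ on a finite $\rho$-separated set;*

(ii) *on each of finitely many intervals $[\xi\rho,(\xi+\frac12)\rho]$, $\xi\in\mathbb Z$, a constant in $[0,\rho^s]$ or an affine function with values in $[0,\rho^s/2]$.*

*Proof.* Fix a smooth function $\psi$ with values in $[0,1]$, supported in $(-\frac12,\frac12)^p$ and equal to $1$ on $[-\frac14,\frac14]^p$. For each point or interval with centre $z$, multiply the prescribed function by $\psi((\cdot-z)/\rho)$, and add the results.

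The supports are disjoint, so the sum has values in $[-1,1]$ and its derivatives of order $j\le\lceil s\rceil$ are $\lesssim\rho^{s-j}$. For $a=\lceil s\rceil-1$, the increments of the derivatives of order $a$ over a distance $\delta$ are
$$\lesssim\min\{\rho^{s-a},\rho^{s-a-1}\delta\}\le\delta^{s-a}.\qquad∎$$

### B.2 Rescaling and gluing

Let $\nu=\lceil\max_vs_v\rceil+1$. For $\lambda\in(0,1/5]$, put $\lambda_i=\lambda^{\nu^i}$.

**Lemma B.2.**

(i) *Components satisfying (S) can be replaced by components of norm $\lesssim\lambda$ such that, on $\lambda(\mathcal M+4)$, each value $X_u$ on level $i$ becomes $\lambda_i(X_u+4)$. For sufficiently small fixed $\lambda$, this turns realizations with constant $C$ into realizations with constant $1$.*

(ii) *There are numbers $\beta_n\in(0,1/2)$, depending only on the structure, with the following property. For any realizations $(f_n,\mathcal M_n)$ with constant $1$, there is a realization $(f,\mathcal M)$ with constant $1$ and affine maps $A_n\colon\mathcal M_n\to\mathcal M$ such that $f\circ A_n-\beta_nf_n$ is constant on $\mathcal M_n$.*

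*Proof.* (i) By Whitney's extension theorem (Stein, 1970, Chapter VI) and a cutoff, $4+g_v$ has an extension $\bar g_v$ supported in $(-2,2)^{S_v}$ with norm $\lesssim1$. For $v\in V_i$, use the component $\lambda_i\bar g_v(\mathbf x/\lambda_{i-1}-4)$. Its norm is $\lesssim\lambda_i\lambda_{i-1}^{-s_v}\le\lambda$.

The new set $\mathcal M_v$ has covering number $1$ at scales $\rho\ge\lambda_{i-1}$. At smaller scales, the covering number is at most $C(\lambda_{i-1}/\rho)^{d_v}$. This is at most $\rho^{-d_v}$ when $C\lambda\le1$.

(ii) Rescale the $n$-th realization with parameter $\lambda4^{-n}$, where $\lambda$ is small, and write $\lambda_{n,i}$ for the resulting factors. Its components on level $i$ are supported in cubes with sides $(2\lambda_{n,i-1},6\lambda_{n,i-1})$. These cubes are disjoint for different $n$. Add the components, and take the union of the input sets together with the origin. The norms sum to at most $1$.

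For $v\in V_i$, the pieces of $\mathcal M_v$ with $\lambda_{n,i-1}\le\rho$ lie in $[0,5\rho]^{S_v}$ and need at most $3^{|S_v|}$ balls of radius $\rho$. The others need at most $\sum_n(\lambda_{n,i-1}/\rho)^{d_v}\le\rho^{-d_v}$ balls. Thus (M) holds with a constant depending only on the structure. One more application of (i) reduces this constant to $1$. ∎

### B.3 Codes from almost entropic functions

**Lemma B.3.** *Let $\varphi$ be integer-valued and almost entropic, with $K,I_1,\dots,I_J$ as in Appendix A.5. For every $\eta>0$ and all large integers $t$, there are a set $\Omega$ with $t^{K-\eta}\le|\Omega|\le t^K$ and maps $Y_i,C_j\colon\Omega\to\{0,\dots,t^K-1\}$ such that, for every $j$:*

- *$Y_{I_j}$ takes at most $t^{\varphi(I_j)}$ values;*
- *$C_j$ takes at most $t^{K-\varphi(I_j)}$ values;*
- *$(Y_{I_j},C_j)$ is injective.*

*Proof.* Choose random variables whose joint entropies are within $\delta$ of $\varphi$, and take $n=\lfloor\log t\rfloor$ independent copies. Let $\Omega_0$ be the set of outcomes $\omega=(\omega_1,\dots,\omega_m)$, each $\omega_i$ a sequence of length $n$, such that
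$$|\log\mathbb P(\omega_I)+n\varphi(I)|\le2\delta n\qquad\text{for all nonempty }I.$$
For large $t$, this set has probability at least $1/2$. Hence $|\Omega_0|\ge2^{n(K-2\delta)-1}$.

On $\Omega_0$, the map $\omega\mapsto\omega_I$ has at most $2^{n(\varphi(I)+2\delta)}$ values. Its fibres have at most $2^{n(K-\varphi(I)+4\delta)}$ elements. Put $Y_i(\omega)=\omega_i$, and let $C_j(\omega)$ be the position of $\omega$ in its $Y_{I_j}$-fibre.

For each of the $2J$ maps $Y_{I_j}$ and $C_j$ in turn, keep only the points with the $t^{\varphi(I_j)}$, respectively $t^{K-\varphi(I_j)}$, most frequent values. Each step retains at least a fraction $t^{-4\delta}$ of the points. The remaining set $\Omega$ has $\gtrsim t^{K-(8J+2)\delta}$ elements. It has at most $t^K$ elements because $(Y_1,\dots,Y_m)$ is injective. Choose $\delta<\eta/(8J+2)$ and relabel the values. ∎

## Appendix C Useful results from other papers

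**Lemma C.1 (Nagler and Langer, 2026, Theorem 3.1, with equal width and depth).** *Let $d>0$, let $g$ have bounded $s$-norm on a box, and let $E$ be a subset of the box with $\mathcal N(\varepsilon^{1/s},E)\lesssim\varepsilon^{-d/s}$. For $N\asymp\varepsilon^{-d/(4s)}$, there is a ReLU network with width and depth $O(N)$ and parameters bounded by $N^{O(1)}$ whose error on $E$ is $\lesssim\varepsilon$.*

For integer $s$, their definition asks for derivatives of order $s$. Our class reduces to theirs by extension and mollification.

**Lemma C.2 (Bartlett et al., 2019).** *The threshold classifiers computed by a ReLU architecture with $p\ge2$ real parameters and $L$ layers have VC dimension $O(pL\log p)$.*

**Lemma C.3 (Schmidt-Hieber, 2020, Lemma 4; Ou and Bölcskei, 2024, Theorem 2.1).** *In the model of Section 5, least squares over a class $\mathcal F$ of functions bounded by $1$ has risk*
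$$\lesssim\inf_{\phi\in\mathcal F}\|\phi-f\|^2_{L^2(P_{\mathbf X})}+\frac{1+\log\mathcal N(1/n,\mathcal F)}{n},$$
*where the covering number refers to the sup-norm. For clipped networks on a fixed cube with width $N$, depth $L$ and parameters bounded by $B\ge1$,*
$$\log\mathcal N(1/n,\mathcal F)\lesssim N^2L\log\big((N+1)^LB^Ln\big).$$

**Lemma C.4 (Yashfe, 2025, Theorem 1).** *No algorithm decides, given $m$ and an integer-valued function on the subsets of $\{1,\dots,m\}$, whether that function is almost entropic.*
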